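# Best Subset Selection Is NP-Hard to Approximate within $p^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Best subset selection looks for a few features that explain a response. Dual relaxations and screening rules are designed to make this search tractable. This paper determines how much any such method can guarantee on general data. For every $\varepsilon>0$, it is NP-hard to distinguish data that $p^{\varepsilon}$ of the $p$ features fit exactly from data on which no $p^{1-\varepsilon}$ features explain more than an inverse polynomial fraction of the response. The exponent is optimal, and the design has entries in $\{-1,0,1\}$. The classical bound for real coefficients is $2^{\log^{1-\varepsilon}p}$, under a stronger assumption. Our reduction is deterministic and does not use the PCP theorem. Its main tool is a gluing lemma for sparse signed measures, based on linear lossless condensers.

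## 1 Introduction

Sparse models are used when features are numerous and only a few are expected to matter. Given a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$, we consider the generalized best subset selection problem with squared loss,

$$
\min_{\beta\in\mathbb R^p}P(\beta)=f(\beta)+\lambda_0\|\beta\|_0,\qquad
f(\beta)=\tfrac12\|y-X\beta\|^2+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|^2, \tag{1}
$$

and its constrained form,

$$
\min_{\|\beta\|_0\le k}\|y-X\beta\|^2. \tag{2}
$$

For a $k$-sparse signal with standard Gaussian noise, (2) has total squared prediction error $O(k\log p)$ on every design [22]. This guarantee motivates mixed-integer solvers [8], coordinate methods [17], Boolean relaxations [21] and safe screening [4]. Ren and Qian [24] derive a dual of (1) and combine it with screening and an incremental active set, with the aim of polynomial complexity.

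Exact solution is NP-hard [20]. A user might nevertheless be satisfied with a larger model, an approximate dual bound, or a shortlist that contains useful features. The question is therefore how many features an efficient method must retain when a very sparse fit exists.

The classical lower bound on this loss is a factor $2^{\log^{1-\varepsilon}p}$. It is due to Arora, Babai, Stern and Sweedyk [3] and Amaldi and Kann [2] for linear systems, and to Foster, Karloff and Thaler [13] for regression. These results assume that NP has no quasi-polynomial algorithms. Their factor is smaller than every power of $p$, whereas retaining all features loses at most a factor $p$. Other lower bounds for sparse regression are expressed through condition numbers [15, 19, 27].

**The contributions** of this paper are the following.

1. We close the gap in the exponent. A factor $p^{1-\varepsilon}$ is NP-hard, even when the algorithm is only required to explain a vanishing part of a noiseless response.
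2. We derive the same barrier for the value of (1), for efficiently checkable dual bounds, and for statistical variable selection.
3. We give a reduction that works over all fields at once and also covers homogeneous systems.

Section 2 states the results. Section 3 describes the reduction, and Section 4 analyzes it. Section 5 compares it with earlier work, and Section 6 concludes. Proofs are in the appendices.

**Notation.** The symbols $\|\beta\|$, $\|\beta\|_1$ and $\|\beta\|_0$ denote the Euclidean norm, the $\ell_1$ norm and the number of nonzero entries. Logarithms have base two. The size $m$ of a 3-CNF formula is its number of variables plus its number of clauses. By padding, we may assume that $m$ is large.

## 2 Limits of Generalized Sparse Learning

### 2.1 Primal Problem

**Theorem 2.1.** *Fix $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. A deterministic polynomial-time algorithm maps a 3-CNF formula $\varphi$ to a design $X\in\{-1,0,1\}^{n\times p}$ and a response $y\in\{0,1\}^n$, with $\|y\|=1$, such that:*

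*(a) If $\varphi$ is satisfiable, then $y=X\beta$ for some $\beta\in\{0,1\}^p$ with $\|\beta\|_0\le p^{\varepsilon}$.*

*(b) If $\varphi$ is unsatisfiable, then every $\beta\in\mathbb R^p$ with $\|\beta\|_0\le p^{1-\varepsilon}$ satisfies*

$$\|y-X\beta\|^2\ge(1-p^{-C})\|y\|^2 .$$

Theorem 2.1 comes from a homogeneous statement.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1/2)$. A deterministic polynomial-time algorithm maps $\varphi$ to a matrix $H$ with $p$ columns, at most $2p$ rows, and entries in $\{-1,0,1\}$, such that:*

*(a) If $\varphi$ is satisfiable, then $H\beta=0$ for some nonzero $\beta\in\{0,1\}^p$ with $\|\beta\|_0\le p^\varepsilon$.*

*(b) If $\varphi$ is unsatisfiable, then $\|H\beta\|_1\ge p^{-\varepsilon}\|\beta\|_1$ for every $\beta\in\mathbb R^p$ with $\|\beta\|_0\le p^{1-\varepsilon}$. Moreover, over every field, any set of at most $p^{1-\varepsilon}$ columns of $H$ is linearly independent.*

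### 2.2 Dual Bounds and Feature Screening

A *dual certificate* for (1) is a polynomial-length string from which a fixed polynomial-time verifier obtains a valid lower bound on $\min P$. A feasible point of a tractable dual problem is an example.

**Corollary 2.3.** *Fix $\lambda_0>0$, $\lambda_1,\lambda_2\ge0$ and $\varepsilon\in(0,1)$. Approximating $\min P$ within a factor $p^{1-\varepsilon}$ is NP-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, no system of dual certificates comes within this factor on every instance.*

The exponent cannot be improved. The better of $\beta=0$ and a minimizer of the convex function $f$ is a $p$-approximation, because a nonzero optimum pays at least $\lambda_0$ for its support.

In the next statement, a *selector* is a randomized polynomial-time procedure that returns a set $S$ of at most $p^{1-\varepsilon}$ features. This includes screening rules and estimators whose support has at most that size. Observations are supplied to polynomially many bits.

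**Corollary 2.4.** *Fix $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no selector meets either of the following guarantees with probability at least $2/3$ for all designs and all $\beta^*$ with $\|\beta^*\|_0\le p^\varepsilon$.*

*(a) Given $X$ and $X\beta^*+N(0,I_n)$, it returns a set $S$ that supports some $\beta$ with $\|X(\beta-\beta^*)\|^2\le p^C$.*

*(b) Given $\Sigma$ and polynomially many samples $(x,\ x^\top\beta^*+N(0,1))$, where $x\sim N(0,\Sigma)$ and $\mathbb E(x^\top\beta^*)^2=1$, it returns a set $S$ that supports some $\beta$ with $\mathbb E(x^\top(\beta-\beta^*))^2\le1/2$.*

Theorem 2.2 also has consequences outside regression.

**Corollary 2.5.** *For every $\varepsilon>0$, the following problems are NP-hard under deterministic reductions:*

- *approximating the spark of a real matrix with $p$ columns within $p^{1-\varepsilon}$;*
- *approximating the minimum distance of a length-$p$ linear code over any fixed finite field within $p^{1-\varepsilon}$;*
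- *approximating the Euclidean length of the shortest nonzero vector of a lattice in $\mathbb Z^p$ within $p^{1/2-\varepsilon}$.*

## 3 Reduction

We begin with a linear system that has one unknown for every truth assignment. It is perfectly sound but exponentially large. We then repeatedly replace each block of unknowns by a collection of smaller projections. The point is to keep the number of blocks far below the sparsity at which soundness fails.

### 3.1 Diagrams

A *diagram* is a finite directed multigraph with the following data.

- Each node $v$ carries a space $\mathbb F_2^{N_v}$, with $N_v\ge3$, and a set $R_v\subseteq\mathbb F_2^3$.
- Each arc $u\to v$ carries a linear map $T:\mathbb F_2^{N_u}\to\mathbb F_2^{N_v}$.

The *flag* of a vector consists of its first three coordinates. A vector is *allowed* at $v$ if its flag is in $R_v$. The *width* of the diagram is $\max_vN_v$, and its *size* is the number of nodes plus arcs. A *labeling* chooses an allowed vector $x_v$ at every node so that $Tx_u=x_v$ on every arc.

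Regression coefficients can superpose labels with arbitrary signs. To describe this, let $\mathbb F$ be either $\mathbb R$ with its usual absolute value, or any field with the trivial absolute value ($|c|=1$ for $c\ne0$). A *coefficient group* is a finite power $\Gamma$ of $\mathbb F$, normed by the sum of the absolute values of the coordinates.

A *weighting* on a finite set is a function $\nu$ from that set to $\Gamma$. Its *atoms* are the points where it is nonzero, and its *mass* is $\|\nu\|_1=\sum_x|\nu(x)|$. Its pushforward under a map $T$ is

$$(T_*\nu)(x')=\sum_{x:\,Tx=x'}\nu(x).$$

Pushforward increases neither mass nor the number of atoms.

**Definition 3.1.** A diagram is *$(K,B)$-sound*, where $B\ge1$, if the following holds for every coefficient group. Whenever each node has a weighting $\nu_v$ with at most $K$ atoms, all of them allowed,

$$\max_v\|\nu_v\|_1\le B\max_{T:\,u\to v}\|T_*\nu_u-\nu_v\|_1 .$$

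The maximum on the right is called the *defect*.

The initial diagram $\mathcal G_\varphi$ has a root whose vectors are the truth assignments $z$, all allowed. For each clause $c$ it has one further node, reached from the root by $z\mapsto(z_c,z)$. Here $z_c$ lists the three variables of the clause, and $R_c$ is the set of patterns satisfying it.

### 3.2 Inner Step: Reducing the Width

A family of maps $(\pi_\theta)_{\theta\in\Theta}$ on a common domain is *$(K,\delta)$-lossless* if

$$\mathbb E_\theta|\pi_\theta(S)|\ge(1-\delta)|S|\qquad\text{whenever }|S|\le K .$$

The index $\theta$ is called a *seed*, and we write $t=|\Theta|$. Lossless families can have $t$ much smaller than $K$.

**Definition 3.2.** A *frame* for width $N$, with parameters $K$ and $\delta\le1/2000$, consists of a binary vector space $V=W\oplus\mathbb F_2^N\oplus Z$ and linear idempotents $\pi_{i,\theta}:V\to V$. These are indexed by $J\ge3$ *directions* $i$ and by seeds $\theta\in\Theta$. The flag of $(w,x,z)$ is the flag of $x$. We require four properties.

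- **(F1)** Maps in different directions commute, and every $\pi_{i,\theta}$ preserves the flag.
- **(F2)** The family in each direction is $(K,\delta)$-lossless.
- **(F3)** Let $i,j,l$ be distinct directions and $c$ a seed. Suppose that vectors $r_a\in\pi_{i,a}V\cap\ker\pi_{l,c}$ and $r'_b\in\pi_{j,b}V\cap\ker\pi_{l,c}$ satisfy $\pi_{j,b}r_a=\pi_{i,a}r'_b$ for all but a $200\delta$ fraction of the pairs $(a,b)\in\Theta^2$. Then some $g\in V$ satisfies $\pi_{i,a}g=r_a$ for at least $9/10$ of the seeds $a$.
- **(F4)** Call a linear map on $V$ *local* if it commutes with $\pi_{i,\theta}$ for all $\theta$ and all $i$ outside a designated pair of directions. For every linear map $T$ on $\mathbb F_2^N$, the map $\widetilde T(w,x,z)=(w,Tx,0)$ is a product of $O(N^2)$ local maps.

A *face* $\sigma$ assigns seeds to some directions and leaves the others *free*. Let $\pi_\sigma$ be the product of the assigned maps, and put $V_\sigma=\pi_\sigma V$. If $i$ is free, then $\sigma+(i,\theta)$ is the face that also assigns $\theta$ to $i$. A face is *small* if it has at most two free directions.

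**Algorithm 1: Width reduction**

*Input:* a diagram of width at most $N$ and a frame for width $N$.

1. Add an identity loop at every node. Regard each $\mathbb F_2^{N_v}$ as the first $N_v$ coordinates of $\mathbb F_2^N$, and extend every arc map by zero on the remaining coordinates.
2. For each arc, factor $\widetilde T$ into local maps and subdivide the arc accordingly. Call the vertices of the subdivided graph *sites*. Give every new site the set $R_v=\mathbb F_2^3$.
3. For every site $v$ and small face $\sigma$, create a node $(v,\sigma)$ with space $V_\sigma$ and set $R_v$. Choose coordinates on $V_\sigma$ that begin with the flag, as (F1) permits.
4. Whenever $i$ is free in $\sigma$, join $(v,\sigma)$ to $(v,\sigma+(i,\theta))$ by $\pi_{i,\theta}$, for every $\theta$.
5. For each arc $u\to v$ of the subdivided graph, with local map $L$, join $(u,\sigma)$ to $(v,\sigma)$ by $L$ whenever the free directions of $\sigma$ are the designated pair of $L$.

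*Output:* the diagram created in steps 3–5.

### 3.3 Outer Loop

We use two frames. The first lowers a large width quickly. The second brings the width close to $\log K$.

**Lemma 3.3.** *Fix an integer $\ell\ge4$. For every sufficiently large integer $\kappa$, the following frames exist with $K=2^\kappa$.*

*(a) Tensor frame. If $N\ge\kappa^{12}$, there is a frame with $J=3$ and $t,1/\delta\le N^2$ whose small faces have dimension at most $N^{5/6}$.*

*(b) Absorbing frame. If $3\le N\le\kappa^{12}$, there is a frame with $J=2\ell$, $t\le\kappa^{O(\ell)}$ and $\delta=1/2000$ whose small faces have dimension at most $(1+2/\ell)\kappa+6+N/\ell$.*

*The frames and the factorizations in (F4) can be computed deterministically in time polynomial in $N$, $\kappa$ and $t$.*

**Algorithm 2: From a formula to a narrow diagram**

*Input:* $\varphi$, $\ell$ and $\kappa$.

1. Start with $\mathcal G_\varphi$.
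2. While the width exceeds $\kappa^{12}$, apply Algorithm 1 with the tensor frame.
3. Apply Algorithm 1 with the absorbing frame $\lceil12\log\kappa\rceil$ times, and output the result.

## 4 Reduction Analysis

The central fact is that sparse weightings which nearly agree on the faces of a frame come from one sparse weighting on a larger space. No positivity is assumed.

**Lemma 4.1 (Gluing).** *Let $\tau$ be a face with at least three free directions, and let $k\ge1$ be an integer with $4k\le K$. Suppose every face $\sigma$ properly extending $\tau$ has a weighting $\nu_\sigma$ on $V_\sigma$ with at most $k$ atoms, and*

$$\|(\pi_{i,\theta})_*\nu_\sigma-\nu_{\sigma+(i,\theta)}\|_1\le e\qquad\text{whenever $i$ is free in }\sigma. \tag{3}$$

*Then there is a weighting $\nu_\tau$ on $V_\tau$, with at most $3k$ atoms, for which (3) holds at $\sigma=\tau$ with $2te/\delta$ in place of $e$.*

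**Theorem 4.2 (Inner step).** *Algorithm 1 preserves the existence of a labeling. There is a factor $G=(Nt/\delta)^{O(J)}$ such that the size grows by at most $G$, and a $(K_0,B)$-sound input with $K_0\le K$ gives a $(K_0/3^J,\,GB)$-sound output.*

**Theorem 4.3 (Outer loop).** *There is an absolute constant $c$, and for each $\ell\ge4$ a constant $c_\ell$, with the following property. Let $\kappa\ge\log m$ be sufficiently large, and put*

$$Q=m^c\kappa^{c_\ell\log\kappa}.$$

*Algorithm 2 runs in time polynomial in $Q$. Its output has size at most $Q$ and width at most $(1+5/\ell)\kappa$. It has a labeling if $\varphi$ is satisfiable, and is $(2^\kappa/\kappa^{c_\ell},\,Q)$-sound otherwise.*

Taking $\kappa$ to be a large multiple of $\log m$ makes $Q$ an arbitrarily small power of $2^\kappa$. This gives Theorem 2.2.

**Remark 4.4.** One may instead take $\kappa=\lceil m^\gamma\rceil$ for any fixed $\gamma>0$. The construction then takes time $2^{O(m^\gamma)}$, and the solution in Theorem 2.1(a) has only $\exp(O((\log\log p)^2))$ nonzero entries. Part (b) is unchanged.

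## 5 Discussion

**Signed superpositions.** Dinur, Kindler, Raz and Safra [12] used integer combinations of labels, and a recursion of doubly logarithmic depth, to prove hardness of the closest vector problem. Both ideas are used here. Their low-degree tests need a field whose size is polynomial in the gap. This cost is paid at every level, which gives a factor $p^{c/\log\log p}$. Our tests use the lossless condensers of Guruswami, Umans and Vadhan [16], whose seed count depends only polylogarithmically on the gap.

**Gluing.** The use of three directions follows the plane tests of Raz and Safra [23] and the tensor-code tests of Ben-Sasson and Sudan [6]. Improving a candidate one atom at a time follows expander decoding [26]. The $\ell_1$ inequality in Lemma C.1 is the expander inequality of Berinde et al. [7]. The commutator calculation in Appendix D is the standard device used by Ben-Or and Cleve [5]. The new step is Lemma 4.1, which tests whether projections come from a sparse signed measure when its support can far exceed the number of projections.

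**Codes and lattices.** Polynomial factors were obtained for several discrete problems in 2026. Gao [14], developing a reduction of Song, gives the factor $p^{1-\varepsilon}$ for the closest codeword problem over every fixed finite field. Hair and Sahai obtain polynomial factors for shortest vectors in $\ell_q$ norms with $q>2$; see the account in [18]. Equations modulo a prime are available in those settings, but not for real regression coefficients. For sparse vectors in real subspaces, Bhattiprolu, Guruswami, Lee and Ren [9] prove hardness for every constant factor. We claim no priority for the finite-field and lattice parts of Corollary 2.5. The lattice exponent agrees with the $\mathrm{NP}\cap\mathrm{coNP}$ barrier of Aharonov and Regev [1].

**Strong duality.** The guarantees in [24] rely on a saddle point, which need not exist for squared loss. Take $n=p=1$, $X=1$, $y=2$ and $(\lambda_0,\lambda_1,\lambda_2)=(1,0,1/2)$. Then $\min P=2$, while their dual

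$$D(\alpha)=-\alpha^2/2-2\alpha+\min\{0,\,1-\alpha^2/2\}$$

has maximum $2\sqrt2-1$. By Corollary 2.3, a stronger dual cannot remove this difficulty in general unless $\mathrm{NP}=\mathrm{coNP}$.

**Scope.** The results concern worst-case designs and procedures that select features. They do not conflict with guarantees under restricted eigenvalue conditions or for random supports [10]. They give no lower bound for estimators that may return a fully dense predictor.

## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, an efficient method may need more than $p^{1-\varepsilon}$ features to explain any appreciable part of a response that $p^\varepsilon$ features fit exactly. Corresponding barriers hold for penalized objectives, dual certificates and screening rules. Guarantees that improve on the trivial factor by a power of $p$ must therefore use assumptions on the data.

---

Appendix A analyzes the outer loop, and Appendix B derives the results of Section 2. Appendix C proves the gluing lemma and analyzes the inner step. Appendix D constructs the frames.

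## A Outer Loop Analysis

**Proof of Theorem 4.3.** The initial diagram has width at most $m+3$ and size $O(m)$. A satisfying assignment gives a labeling.

Suppose $\varphi$ is unsatisfiable, and consider allowed weightings with defect $e$. The map from the root to a clause node is injective. Hence the root mass on assignments violating that clause is at most $e$. Every assignment violates a clause, so the root has mass at most $me$, and every node has mass at most $(m+1)e$. Thus $\mathcal G_\varphi$ is $(2^\kappa,m+1)$-sound.

Now apply Theorem 4.2 in each round. The widths in the tensor rounds satisfy $N_{j+1}\le N_j^{5/6}$. There are $O(\log\log m)$ such rounds, and their factors $G$ multiply to

$$\prod_jN_j^{O(1)}=m^{O(1)},$$

with an absolute constant in the exponent.

In the absorbing rounds,

$$N_{j+1}\le(1+2/\ell)\kappa+6+N_j/\ell .$$

The width stays below $\kappa^{12}$. After $\lceil12\log\kappa\rceil$ rounds it is at most

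$$\frac{\ell}{\ell-1}\big((1+2/\ell)\kappa+6\big)+1\le(1+5/\ell)\kappa .$$

Each of these rounds has $G=\kappa^{O_\ell(1)}$. Both the final size and the final constant $B$ are therefore at most $Q$.

Since $\kappa\ge\log m$, there are $O(\log\kappa)$ rounds in total. The factors $3^J$ lost in sparsity multiply to $\kappa^{O_\ell(1)}$. Each round preserves the existence of a labeling and consists of polynomial-time linear algebra on the stated objects. ∎

## B Proofs for Section 2

**Proof of Theorem 2.2.** We may assume $c\ge1$ in Theorem 4.3. Set

$$\ell=\lceil8/\varepsilon\rceil,\qquad\kappa=\lceil2c\ell\log m\rceil,\qquad p=2^{\lceil(1+6/\ell)\kappa\rceil}.$$

Then $p$ is polynomial in $m$. For large $m$,

$$Q\le2^{\kappa/\ell},\qquad Q^2\le p^\varepsilon,\qquad 2^\kappa/\kappa^{c_\ell}\ge2^{(1-1/\ell)\kappa}\ge p^{1-\varepsilon}.$$

Run Algorithm 2. Introduce an unknown $\beta_{v,x}$ for each node $v$ and each allowed vector $x$. For every arc $T:u\to v$ and every $x'\in\mathbb F_2^{N_v}$, include the row

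$$\sum_{x:\,Tx=x'}\beta_{u,x}-\beta_{v,x'},$$

omitting terms for vectors that are not allowed. The numbers of rows and of columns are each at most $Q2^{(1+5/\ell)\kappa}\le p$. Take the direct sum with an identity matrix so that there are exactly $p$ columns. This is $H$.

The indicator of a labeling is a kernel vector with one nonzero entry per node. This proves (a).

For (b), read the unpadded part of $\beta$ as weightings on the nodes. Their defect is at most the $\ell_1$ norm of the corresponding part of $H\beta$. There are at most $Q$ nodes. Soundness and the identity block therefore give

$$\|\beta\|_1\le Q^2\|H\beta\|_1\qquad\text{whenever }\|\beta\|_0\le p^{1-\varepsilon}.$$

The usual absolute value gives the real inequality. The trivial absolute value gives linear independence over every field. ∎

**Proof of Theorem 2.1.** Let $h$ be the indicator of the columns belonging to one fixed node. Form $X$ by stacking $2p^{C+2}$ copies of $H$ and then the row $h^\top$. Let $y$ be $1$ in the last row and $0$ elsewhere. The indicator of a labeling solves $X\beta=y$.

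In the unsatisfiable case, let $\|\beta\|_0\le p^{1-\varepsilon}$ and put $u=h^\top\beta$. Since $|u|\le\|\beta\|_1$ and $H$ has at most $2p$ rows,

$$\|H\beta\|^2\ge\frac{\|H\beta\|_1^2}{2p}\ge\frac{u^2}{2p^2}.$$

Consequently

$$\|y-X\beta\|^2\ge p^Cu^2+(1-u)^2\ge1-\frac1{1+p^C}.\qquad∎$$

The same two proofs apply with $\kappa=\lceil m^\gamma\rceil$. In that case $\log Q=O((\log\log p)^2)$, which gives Remark 4.4.

**Proof of Corollary 2.3.** Apply Theorem 2.1 with $\varepsilon/3$ and $C=1$, and multiply $X$ and $y$ by $p$. In the satisfiable case,

$$\min P\le(\lambda_0+\lambda_1+\lambda_2)p^{\varepsilon/3}.$$

Otherwise,

$$\min P\ge\min\{\lambda_0p^{1-\varepsilon/3},\ p^2/4\}.$$

For large $p$ the ratio exceeds $p^{1-\varepsilon}$. A dual certificate within this factor would thus certify unsatisfiability. ∎

**Proof of Corollary 2.4.** Take $(X,y)$ from Theorem 2.1.

For (a), supply $X$ and $p^Cy+N(0,I_n)$ to the selector. Accept if $|S|\le p^{1-\varepsilon}$ and the squared distance from $p^Cy$ to the span of the selected columns is at most $p^C$. If $\varphi$ is satisfiable, the observations follow the required model, so we accept with probability at least $2/3$. Otherwise, for any such $S$, the squared distance is at least $p^{2C}-p^C>p^C$, and we never accept.

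For (b), put $\Sigma=X^\top X$ and supply independent samples $(X^\top g,\ y^\top g+N(0,1))$ with $g\sim N(0,I_n)$. If $y=X\beta^*$, these follow the required model, and the excess risk of $\beta$ is $\|X\beta-y\|^2$. Use the same test with target $y$ and threshold $1/2$.

Both tests are exact rational computations, and the rounded observations can be sampled with negligible error. Either guarantee therefore places 3-SAT in RP. ∎

**Proof of Corollary 2.5.** The spark is the least support size of a nonzero real kernel vector. The first two claims follow from Theorem 2.2, applied with $\varepsilon/2$, by taking the kernel of $H$ over the relevant field.

For the third claim, compute a basis of $\{\beta\in\mathbb Z^p:H\beta=0\}$. In the satisfiable case this lattice has a nonzero vector of length at most $p^{\varepsilon/2}$. Otherwise every nonzero vector has length greater than $p^{(1-\varepsilon)/2}$. In all three settings, a zero kernel can be detected directly and implies unsatisfiability. ∎

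## C Inner Step Analysis

### C.1 Lossless Maps and Weightings

Given a map $\pi$ and a weighting $\nu$, choose a heaviest atom in each fiber of $\pi$ that contains an atom. Let $\operatorname{loss}(\pi,\nu)$ be the mass of all the other atoms.

**Lemma C.1.** *If $(\pi_\theta)$ is $(K,\delta)$-lossless and $\nu$ has at most $K$ atoms, then*

$$\mathbb E_\theta\operatorname{loss}(\pi_\theta,\nu)\le\delta\|\nu\|_1,\qquad \mathbb E_\theta\|(\pi_\theta)_*\nu\|_1\ge(1-2\delta)\|\nu\|_1 .$$

*Also, the expected fraction of atoms that share a fiber with another atom is at most $2\delta$.*

**Proof.** Let $S_u=\{x:|\nu(x)|>u\}$. Then

$$\operatorname{loss}(\pi,\nu)=\int_0^\infty\big(|S_u|-|\pi(S_u)|\big)\,du,$$

which gives the first inequality. The triangle inequality in each fiber gives $\|\pi_*\nu\|_1\ge\|\nu\|_1-2\operatorname{loss}(\pi,\nu)$, and hence the second. Finally, at most $2(|S_0|-|\pi(S_0)|)$ atoms share a fiber. ∎

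By the definition, composing two $(K,\delta)$-lossless families with independent seeds gives a $(K,2\delta)$-lossless family.

### C.2 Proof of Lemma 4.1

Name three free directions of $\tau$ as $1,2,3$. Abbreviate

$$A_a=\pi_{1,a},\qquad B_b=\pi_{2,b},\qquad C_c=\pi_{3,c}.$$

Write $\omega[x]$ for the weighting with the single value $\omega$ at $x$.

**Step 1: choose a best candidate.** Among weightings on $V_\tau$ with at most $3k$ atoms, let $\mu$ minimize

$$\Phi(\mu)=\mathbb E_a\|\nu_{\tau+(1,a)}-(A_a)_*\mu\|_1 .$$

A minimizer exists. There are finitely many supports, and on each of them $\Phi$ is either a nonnegative polyhedral convex function or a function with finitely many values.

We claim that $\mu$ has fewer than $3k$ atoms. Suppose it has exactly $3k$. Call an atom *exposed* for $a$ if it is alone in its $A_a$-fiber and its image is not an atom of $\nu_{\tau+(1,a)}$. By Lemma C.1, the expected fraction of unexposed atoms is at most $2\delta+1/3<1/2$. Some atom $x$ is therefore exposed for more than half of the seeds.

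Deleting $x$ lowers the terms for those seeds by $|\mu(x)|$. It raises each other term by at most the same amount. This contradicts minimality and proves the claim. In particular, adding one atom to $\mu$ cannot lower $\Phi$.

**Step 2: compare the residuals.** For every free direction $i$, define the *slices*

$$\rho^i_\theta=\nu_{\tau+(i,\theta)}-(\pi_{i,\theta})_*\mu,\qquad s_i=\mathbb E_\theta\|\rho^i_\theta\|_1 .$$

Each slice has at most $4k\le K$ atoms. By (3) and commutativity, distinct free directions satisfy

$$\|(\pi_{j,b})_*\rho^i_a-(\pi_{i,a})_*\rho^j_b\|_1\le2e. \tag{4}$$

Averaging and applying Lemma C.1 gives

$$(1-2\delta)s_i\le s_j+2e. \tag{5}$$

If $s_3\le e/\delta$, then (5) gives $s_i\le2e/\delta$ for every free $i$. Each slice then has mass at most $2te/\delta$, and $\nu_\tau=\mu$ proves the lemma.

Assume instead that $s_3>e/\delta$. Then (5) gives $s_1,s_2\le\frac32s_3$. We will find one atom whose addition lowers $\Phi$.

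**Step 3: choose an anchor.** For seeds $(a,b,c)$, say that $x$ lies *over* $o\in V$ if $A_aB_bC_cx=o$. Applying any of the three projections to $x$ does not change $o$.

Define $\xi_{abc}(o)$ as the sum of six terms:

- for each of $\rho^1_a,\rho^2_b,\rho^3_c$, its mass over $o$ after a heaviest atom there is removed;
- for each pair of these slices, the mass over $o$ of their difference in (4).

On the support of each slice, $A_aB_bC_c$ acts as the product of the other two projections. Lemma C.1 and (4) give

$$\mathbb E_{a,b,c}\sum_o\xi_{abc}(o)\le2\delta(s_1+s_2+s_3)+6e\le14\delta s_3. \tag{6}$$

For an atom $z$ of $\rho^3_c$, call $(a,b)$ *good* if

$$\xi_{abc}(A_aB_bz)\le|\rho^3_c(z)|/10 .$$

Fix $(a,b,c)$ and $o$. The atoms of $\rho^3_c$ over $o$ for which $(a,b)$ is not good have total mass at most $11\xi_{abc}(o)$. Indeed, a heaviest atom contributes at most $10\xi_{abc}(o)$, and the rest contribute at most $\xi_{abc}(o)$.

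Choose $(c,z)$ with probability proportional to $|\rho^3_c(z)|$, and choose $a,b$ uniformly. By (6), the probability that $(a,b)$ is not good is at most $154\delta$. We can thus fix $(c,z)$ for which all but a $200\delta$ fraction of the pairs are good. Put $\omega=\rho^3_c(z)\ne0$.

**Step 4: lift the anchor to the other slices.** Let $(a,b)$ be good, and put $o=A_aB_bz$. The atom $z$ is the unique heaviest atom of $\rho^3_c$ over $o$, since otherwise $\xi_{abc}(o)\ge|\omega|$. For the same reason, both other slices have atoms over $o$. Let $x$ and $x'$ be heaviest atoms of $\rho^1_a$ and $\rho^2_b$ there.

By the definition of $\xi_{abc}$, each of the weightings

$$\rho^1_a(x)[C_cx]-\omega[A_az],\qquad \rho^2_b(x')[C_cx']-\omega[B_bz],\qquad \rho^1_a(x)[B_bx]-\rho^2_b(x')[A_ax']$$

has mass at most $|\omega|/10$. The first two bounds force

$$C_cx=A_az,\qquad C_cx'=B_bz,\qquad |\rho^1_a(x)-\omega|\le|\omega|/10,\qquad|\rho^2_b(x')-\omega|\le|\omega|/10. \tag{7}$$

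The third then forces

$$B_bx=A_ax'. \tag{8}$$

Every atom of $\rho^1_a$ that $C_c$ maps to $A_az$ lies over $o$. Among these, $x$ has mass at least $9|\omega|/10$, and the others have total mass at most $|\omega|/10$. This identifies $x$ without reference to $b$, so we write $x=x_a$. Likewise, $x'=x'_b$ does not depend on $a$.

For seeds that occur in no good pair, set $x_a=A_az$ and $x'_b=B_bz$.

**Step 5: glue the lifts.** Put $r_a=x_a-A_az$ and $r'_b=x'_b-B_bz$. By (7) and $C_cz=z$,

$$r_a\in A_aV\cap\ker C_c,\qquad r'_b\in B_bV\cap\ker C_c .$$

By (8), $B_br_a=A_ar'_b$ for every good pair. Property (F3) therefore gives a vector $g$ with $A_ag=r_a$ for at least $9/10$ of the seeds. For those seeds, the vector $g^*=\pi_\tau(z+g)\in V_\tau$ satisfies $A_ag^*=x_a$.

At most a $200\delta\le1/10$ fraction of the seeds $a$ occur in no good pair. Hence, for at least $8/10$ of all seeds,

$$|\rho^1_a(A_ag^*)-\omega|\le|\omega|/10 .$$

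Add $\omega[g^*]$ to $\mu$. For these seeds, the corresponding term of $\Phi$ falls by at least $0.8|\omega|$. Every other term rises by at most $|\omega|$. Thus $\Phi$ falls by at least $(0.64-0.2)|\omega|>0$, contradicting Step 1. ∎

### C.3 Proof of Theorem 4.2

Each arc is replaced by $O(N^2)$ local maps, and there are at most $(t+1)^J$ faces. This gives the size bound.

Given a labeling, put $(0,x_v,0)\in V$ at each original site. Apply the local maps along the subdivided arcs, and project to every small face. By (F1) and (F4), this labels the output.

For soundness, take allowed weightings $\nu_{v,\sigma}$ with at most $K_0/3^J$ atoms and defect $e$. We may assume $K_0/3^J\ge1$. Below, $\lesssim$ hides factors $(Nt/\delta)^{O(J)}$.

At each site, apply Lemma 4.1 to faces with $3,4,\ldots,J$ free directions, in this order. Each application has $k\le K_0/27$, so its sparsity condition holds. We obtain a weighting $\mu_v$ on $V$, with at most $K_0/9$ atoms, such that

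$$\|(\pi_\sigma)_*\mu_v-\nu_{v,\sigma}\|_1\lesssim e\qquad\text{for every small face }\sigma. \tag{9}$$

Iterating Lemma C.1 shows that every weighting $\zeta$ with at most $K$ atoms satisfies

$$\|\zeta\|_1\le2^J\max_\sigma\|(\pi_\sigma)_*\zeta\|_1, \tag{10}$$

where $\sigma$ ranges over the faces with any prescribed pair of free directions.

Consider a local map $L$ from site $u$ to site $v$. It commutes with $\pi_\sigma$ for the faces used in step 5. Equations (9) and (10) give $\|L_*\mu_u-\mu_v\|_1\lesssim e$. Summing along each subdivided arc yields

$$\|\widetilde T_*\mu_u-\mu_v\|_1\lesssim e. \tag{11}$$

At an original site $v$, apply (11) to its loop. It shows that $\mu_v$ has mass $\lesssim e$ outside $W\oplus\mathbb F_2^{N_v}$.

Next, restrict $\mu_v$ to flags outside $R_v$. Projections preserve flags, and $\nu_{v,\sigma}$ vanishes on those flags. By (9) and (10), this restriction also has mass $\lesssim e$. Delete both exceptional parts and call the result $\mu'_v$. Inequality (11) continues to hold for $\mu'$.

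Define weightings on the input diagram by

$$\widehat\nu_v(x)=\big(\mu'_v(w,x,0)\big)_{w\in W}\in\Gamma^W .$$

The group $\Gamma^W$ is again a coefficient group. These weightings are allowed and have at most $K_0$ atoms. Their masses equal those of the $\mu'_v$. Since $\widetilde T$ preserves $w$, their defect is $\lesssim e$.

Soundness of the input now gives $\|\mu_v\|_1\lesssim Be$ at every original site. Following the subdivided arcs gives the same bound at every site. By (9), it holds for every $\nu_{v,\sigma}$. ∎

## D Construction of the Frames

### D.1 Linear Lossless Condensers

We use the following published result.

**Theorem D.1 ([16, Theorem 3.3]).** *Let $E$ be an irreducible polynomial of degree $d$ over $\mathbb F_q$, and let $h,s$ be positive integers. For a polynomial $g$ of degree less than $d$, put $g_i=g^{h^i}\bmod E$ and*

$$C_\theta(g)=(g_0(\theta),\ldots,g_{s-1}(\theta)),\qquad\theta\in\mathbb F_q .$$

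*Every set $S$ of at most $h^s$ such polynomials satisfies*

$$\sum_\theta|C_\theta(S)|\ge\big(q-(d-1)(h-1)s\big)|S| .$$

If $q$ and $h$ are powers of two, these maps are $\mathbb F_2$-linear, as observed by Cheraghchi [11].

**Lemma D.2.** *For positive integers $d,\kappa,\ell$ and $\delta\in(0,1/2)$, there is a $(2^\kappa,\delta)$-lossless family of $t$ linear maps $C_\theta:\mathbb F_2^d\to\mathbb F_2^M$ such that $t$ is a power of two and*

$$t\le(2d\kappa/\delta)^{\ell+1},\qquad M\le(1+1/\ell)\kappa+\log t .$$

*It can be constructed deterministically in time polynomial in $d,\kappa,t$.*

**Proof.** In Theorem D.1 take

$$b=\lceil\log(d\kappa/\delta)\rceil,\qquad h=2^{\ell b},\qquad q=t=2^{(\ell+1)b},\qquad s=\lceil\kappa/(\ell b)\rceil .$$

Then $h^s\ge2^\kappa$ and $dhs/q\le\delta$. The output length $s\log q$ obeys the stated bound. Restrict the maps to polynomials with binary coefficients. The required irreducible polynomials can be found deterministically in polynomial time in characteristic two [25]. ∎

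**Lemma D.3.** *If a family $(\pi_\theta)$ of linear maps on a binary space $A$ is $(K,\delta)$-lossless, then $(\pi_\theta\otimes I)$ on $A\otimes B$ is $(K,4\delta)$-lossless, for every finite binary space $B$.*

**Proof.** Let $S\subseteq A\otimes B$ with $|S|\le K$. Within each fiber of $\pi_\theta\otimes I$, form as many disjoint pairs of elements of $S$ as possible. If $n_\theta$ is the total number of pairs, then

$$|S|-|(\pi_\theta\otimes I)(S)|\le2n_\theta .$$

Choose a uniformly random linear functional $\psi$ on $B$. Let $\nu_\psi$ be the pushforward of counting measure on $S$ under $I\otimes\psi$. This is a real weighting on $A$ with mass $|S|$ and at most $K$ atoms.

Each pair has distinct images under $I\otimes\psi$ with probability at least $1/2$. These images lie in the same $\pi_\theta$-fiber. When they are distinct, at least one is not the chosen heaviest atom of that fiber. The pairs are disjoint, so

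$$\mathbb E_\psi\operatorname{loss}(\pi_\theta,\nu_\psi)\ge n_\theta/2 .$$

Lemma C.1 gives $\mathbb E_\theta n_\theta\le2\delta|S|$, which proves the claim. ∎

### D.2 The Tensor Frame

**Proof of Lemma 3.3(a).** Let $d\ge6$ be the least even integer with $d^3\ge2N$. For large $N$, we have $d^2\le2N^{2/3}$.

Apply Lemma D.2 on $A=\mathbb F_2^d$, with its parameter $\ell$ equal to $1$ and error $\delta_0=1/(32000d)$. Since $\kappa\le N^{1/12}$ and $\kappa$ is large, we get $t\le N^2$ and $M+3\le3N^{1/12}$.

Choose an idempotent $\pi_\theta$ on $A$ with kernel

$$\{x\in\ker C_\theta:x_1=x_2=x_3=0\}.$$

It preserves the first three coordinates and has rank at most $M+3$. Since $C_\theta$ factors through it, the family $(\pi_\theta)$ is $(K,\delta_0)$-lossless.

Put $V=A\otimes A\otimes A$, and let $\pi_{i,\theta}$ act as $\pi_\theta$ on factor $i$. Small faces have dimension at most

$$(M+3)d^2\le6N^{3/4}\le N^{5/6}.$$

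Coordinates of $V$ are indexed by triples. Those whose first index is at most $d/2$ form the *lower half*. Place $\mathbb F_2^N$ on $N$ coordinates of this half, beginning with $(1,1,1),(2,1,1),(3,1,1)$. Let $W=0$, and let $Z$ consist of all remaining coordinates.

Property (F1) is immediate. Lemma D.3 gives (F2) with $\delta=4\delta_0$.

*Property (F3).* Apply losslessness to $\{0,x\}$. It shows that a nonzero $x\in A$ is killed by at most a $2\delta_0$ fraction of the seeds. Thus any set containing at least half of the seeds has trivial common kernel. This remains true after tensoring with the identity.

By symmetry take $i=1$ and $j=2$, and put $\eta=200\delta=1/(40d)$. Call $a$ *typical* if the equation in (F3) fails for at most a $10\eta$ fraction of the seeds $b$. At least $9/10$ of the seeds are typical.

Choose typical seeds $a_1,\ldots,a_s$, with $s\le d$, whose common kernel on $A$ is zero. Let $U:A^s\to A$ be a linear left inverse of $x\mapsto(\pi_{a_1}x,\ldots,\pi_{a_s}x)$, and set

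$$g=(U\otimes I\otimes I)(r_{a_1},\ldots,r_{a_s}).$$

If $b$ agrees with all the chosen seeds, then

$$\pi_{2,b}g=(U\otimes I\otimes I)(\pi_{1,a_1}r'_b,\ldots,\pi_{1,a_s}r'_b)=r'_b .$$

For any typical $a$, at least a $1-10(d+1)\eta\ge1/2$ fraction of the seeds $b$ agree with $a$ and with all the chosen seeds. For each of them, $\pi_{2,b}(r_a-\pi_{1,a}g)=0$. Hence $r_a=\pi_{1,a}g$.

*Property (F4).* A map that acts as the identity on one tensor factor is local. Compute $\widetilde T$ in three stages:

1. Erase the upper half.
2. Write $Tx$ into the corresponding upper coordinates, using at most $N^2$ additions of one coordinate to another.
3. Replace the lower half by the upper half, and erase the upper half.

The first and third stages act on the first factor only. It remains to express one coordinate addition by $O(1)$ local maps.

In characteristic two, $Y^2=Y'^2=Y'Y=0$ implies

$$\big((I+Y)(I+Y')\big)^2=I+YY'. \tag{12}$$

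Let $E_{ab}$ denote a matrix unit. For distinct indices $a,b,c$ and arbitrary $u,v$, take

$$Y=E_{ab}\otimes E_{uu}\otimes I,\qquad Y'=E_{bc}\otimes I\otimes E_{vv}.$$

Both $I+Y$ and $I+Y'$ are local, and (12) adds coordinate $(c,u,v)$ to coordinate $(a,u,v)$. By symmetry, this handles any two triples that differ in one position.

Any two distinct triples are joined by a simple path of at most three such changes. Applying (12) to matrix units along this path, at most twice more, gives the required addition. ∎

### D.3 The Absorbing Frame

**Proof of Lemma 3.3(b).** Put

$$J=2\ell,\qquad w_0=\lceil(1+2/\ell)\kappa\rceil,\qquad d=w_0+\lceil N/J\rceil .$$

Apply Lemma D.2 with $\delta=1/2000$. Then $t=\kappa^{O(\ell)}$, and $M+\log t\le w_0$ for large $\kappa$.

We first find a subspace $W\subseteq\mathbb F_2^d$ of dimension $w_0$ such that

$$C_\theta(W)=C_\theta(\mathbb F_2^d)\qquad\text{for every }\theta. \tag{13}$$

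Start from $W=0$, and let $d_\theta\le M$ be the codimension of $W+\ker C_\theta$. Adjoining a uniform vector to $W$ lowers $d_\theta$ by one with probability $1-2^{-d_\theta}$. It therefore halves the expectation of

$$\Psi=\sum_\theta(2^{d_\theta}-1).$$

A vector that reduces $\Psi$ by at least half can be found one coordinate at a time by conditional expectations. The required probabilities are relative sizes of intersections of affine spaces, so Gaussian elimination computes them.

Initially $\Psi<t2^M$. After $M+\log t$ steps it is zero, which gives (13). Enlarge $W$ to dimension $w_0$ if necessary.

Let $S$ be a complement of $W$. By (13), there are linear maps $h_\theta:S\to W$ with $C_\theta h_\theta=C_\theta|_S$. The map $C_\theta$ factors through

$$(w,s)\longmapsto w+h_\theta(s),$$

so these maps form a $(K,\delta)$-lossless family on $W\oplus S$.

Split the coordinates of $\mathbb F_2^N$ into the flag and $J$ parts, each of size at most $\lceil N/J\rceil$. Identify each part with a subspace of $S$. On $V=W\oplus\mathbb F_2^N$, with $Z=0$, define

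$$\pi_{i,\theta}(w,\text{flag},s_1,\ldots,s_J)=\big(w+h_\theta(s_i),\text{flag},s_1,\ldots,s_{i-1},0,s_{i+1},\ldots,s_J\big).$$

Small faces have dimension at most

$$w_0+3+2\lceil N/J\rceil\le(1+2/\ell)\kappa+6+N/\ell .$$

The maps are idempotent and satisfy (F1). For (F2), partition a set according to all coordinates other than $(w,s_i)$, and apply losslessness within each class.

For (F3), a vector in $\ker\pi_{l,c}$ has $s_i=s_j=0$. Every map in direction $i$ or $j$ therefore fixes it. The hypothesis says that $r_a=r'_b$ for at least $9/10$ of the pairs. Some $b$ agrees with at least $9/10$ of the seeds $a$, and we take $g=r'_b$.

For (F4), Gaussian elimination factors $T$ into $O(N^2)$ operations. Each adds one coordinate to another, swaps two coordinates, or erases one. Such an operation leaves $w$ unchanged and involves at most two of the $J$ parts. It commutes with the projections in all other directions, so it is local. ∎
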